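# Short Proofs of Runtime Bounds for Coevolutionary Algorithms on Deceptive OneMax Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deceptive OneMax games are symmetric zero-sum games in which the strategy nearer to a hidden target usually wins. Benford and Lehre proved that a coevolutionary univariate marginal distribution algorithm (UMDA) solves these games in time $O(n(\log n)^2)$ with high probability, whereas algorithms that keep a single individual can need time $e^{n^c}$.

We give short proofs of both halves of this separation. In each case we analyse a simpler game through one exponential moment, and then show that the algorithm is unlikely to query any pair on which the two games differ. No drift theorem or stochastic domination argument is needed. The upper bound is recovered over its whole parameter range, and the lower bound improves to $e^{\Omega(n)}$.

## CCS CONCEPTS

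• **Theory of computation → Theory of randomized search heuristics**.

## KEYWORDS

coevolution, runtime analysis, genetic drift

## 1 INTRODUCTION

A coevolutionary algorithm learns about a game only by playing strategies against one another. If matches between similar strategies are uninformative, its progress depends on how varied those strategies are. Runtime analysis can make this dependence precise, and its arguments are easier to reuse when they are short.

Rigorous work on coevolution goes back to Jansen and Wiegand [10] in the cooperative setting and to Lehre [11] in the competitive setting. Benford and Lehre [1] isolated the role of diversity by introducing deceptive OneMax games and proving two theorems about them. The first [1, Theorem 2.1] says that UMDA with binary tournaments finds the Nash equilibrium quickly, even if every strategy has exponentially many misleading opponents. The second [1, Theorem 3.3] says that single-individual algorithms with unbiased mutation can need superpolynomial time. The same authors have since analysed UMDA on combinatorial games [2, 3], but we know of no other proof of either theorem.

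Most of the work in [1] goes into meeting the hypotheses of a negative drift theorem of Witt [13]. For the upper bound, this involves an auxiliary Markov chain and a monotone coupling of that chain with each bit frequency. A multiplicative drift theorem then gives convergence. For the lower bound, it involves three estimates for unbiased mutation, a projection to a Markov chain on Hamming levels, and an accelerated chain whose slow states are treated separately.

Our proofs avoid these constructions by changing the game before analysing the algorithm.

- For the upper bound, we remove the deception. An exponential of the number of incorrect bits in a fixed position is then a supermartingale at all times.
- For the lower bound, we extend the locally flat region to a single plateau containing the optimum. An exponential potential then grows by at most one per offspring in expectation, whatever the selection rule.

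In both cases a union bound shows that, with high probability, the run on the simpler game is also the run on the real one. Apart from textbook inequalities, the only result we quote is Hoeffding's bound.

Several ingredients are not new. Lemma 2.2, Claim 2.3 and Lemma 3.2 are variants of elementary estimates in [1], and are proved here in full. The hard game is that of [1] with different parameters, and the observation that selection cannot distinguish points of a plateau is the idea of [1, Lemma 3.6]. Exponential supermartingales for binomial resampling under selection go back to Moran's work on the Wright–Fisher model [12] (see also [4]). Bounding an exponential potential at each fixed time and then applying Markov's inequality goes back to Hajek [8], and Doerr [6] used this approach to simplify lower bounds for non-elitist algorithms.

The rest of this section gives definitions. Section 2 proves the upper bound and Section 3 the lower bound. The three elementary estimates just mentioned are proved in Appendix A.

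### 1.1 Notation

Let $[n]=\{1,\dots,n\}$ and $\mathcal X_n=\{0,1\}^n$. A string $x$ has bits $x^{(1)},\dots,x^{(n)}$, the all-ones string is $\mathbf 1^n$, and $d_H$ is Hamming distance. For $p\in[0,1]^n$, the distribution $\mathrm{Bit}_n(p)$ has independent bits with means $p_1,\dots,p_n$. We abbreviate $\mathbb E[X\cdot\mathbb 1(E)]$ to $\mathbb E[X\,;E]$.

### 1.2 Symmetric zero-sum games

By a *game* we mean a function $f:\mathcal X_n\times\mathcal X_n\to\{-1,0,1\}$ with $f(x,y)=-f(y,x)$, where $f(x,y)=1$ means that $x$ beats $y$. A *pure Nash equilibrium* is a strategy that is never beaten.

**Definition 1.1.** *Let $f$ have a unique pure Nash equilibrium $x^*$. If an algorithm $\mathcal A$ uses $\tau$ queries per generation and has population $P_t$ after $t$ generations, its* runtime *is $T(\mathcal A,f)=\tau\cdot\min\{t:x^*\in P_t\}$.*

### 1.3 Deceptive OneMax games

The following classes are those of [1].

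**Definition 1.2.** *The class $\mathcal F_n^{x^*}$ consists of the games in which $x$ beats $y$ whenever $d_H(x,x^*)<d_H(y,x^*)$.*

**Definition 1.3.** *A game $g$ belongs to $\mathcal G_n^{x^*}(\alpha,m)$ if some $f\in\mathcal F_n^{x^*}$ has the following properties.*

- **A1** *If $g(x,y)\ne f(x,y)$, then both $x$ and $y$ are at distance at least $\alpha n$ from $x^*$.*
- **A2** *Each $x$ has at most $m$ opponents $y$ with $g(x,y)\neq f(x,y)$.*

*The union of these classes over all $x^*$ is $\mathcal G_n(\alpha,m)$.*

We call a pair *deceptive* if $g$ and $f$ differ on it. Outcomes between strategies equally far from $x^*$ are unrestricted. For $\alpha>0$, **A1** shows that $x^*$ beats every other strategy, so it is the unique pure Nash equilibrium.

### 1.4 A concentration inequality

We use the following result of Hoeffding [9, Theorem 2 with its proof, and Theorem 4].

**Theorem 1.4.** *Let $S$ be a sum of $k\geqslant1$ random variables with values in an interval of length $L$. Suppose they are either independent or drawn uniformly without replacement from a finite list. Then, for all $\lambda,a\geqslant0$,*

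$$\mathbb E\big[e^{\lambda(S-\mathbb E[S])}\big]\leqslant e^{\lambda^2kL^2/8}\qquad\text{and}\qquad\mathbb P(S\geqslant\mathbb E[S]+a)\leqslant e^{-2a^2/(kL^2)}.$$

## 2 AN UPPER BOUND FOR UMDA

The version of UMDA studied in [1] makes $\mu$ queries per generation and places no borders on its frequencies.

> **Algorithm 1** (UMDA with binary tournaments). Start with $p_0=(\frac12,\dots,\frac12)$. In generation $t=0,1,\dots$:
>
> 1. Independently for each $j\in[\mu]$, draw two independent samples from $\mathrm{Bit}_n(p_t)$ and let $P_{t+1}(j)$ be the winner of their match. A fair coin settles a draw.
> 2. Let $p_{t+1,i}$ be the fraction of the $\mu$ winners whose $i$-th bit is 1.

**Theorem 2.1.** *Let $\mathcal A$ be Algorithm 1, let $0<\delta\leqslant\alpha<1/2$ and $K\geqslant1$, and let $n$ be sufficiently large in terms of $\delta$ and $K$. If*

$$\frac{144K}{\delta}\sqrt n\ln n\leqslant\mu\leqslant2e^{\delta^2n/4},\tag{1}$$

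*then every $g\in\mathcal G_n(\alpha,(1-\alpha+\delta)^{-n})$ satisfies*

$$\mathbb P\big[T(\mathcal A,g)\geqslant50K\mu\sqrt n\ln n\big]\leqslant n^{-K}.$$

As $\ln n\leqslant\log_2n$, this gives [1, Theorem 2.1], with the constant $C=144$ in place of $10^5$. Related bounds for the standard UMDA on OneMax appear in [5, 13]. The general genetic drift estimate of Doerr and Zheng [7, Corollary 2] would not cover the range (1), since a union bound over all positions for $\Theta(\sqrt n\log n)$ generations would require $\mu=\Omega(\sqrt n(\log n)^2)$.

The next lemma, proved in Appendix A.1, says that deceptive pairs are rare. Its exponent is four times that of [1, Lemma 2.2], under a slightly stronger hypothesis. This is what allows a union bound over every match in the run, even for the largest $\mu$ in (1).

**Lemma 2.2.** *Let $0<\delta\leqslant\alpha<1/2$, and let $g\in\mathcal G_n^{\mathbf 1^n}(\alpha,(1-\alpha+\delta)^{-n})$ with $f$ as in Definition 1.3. If $p\in[\frac12-\frac\delta8,1]^n$, then two independent samples from $\mathrm{Bit}_n(p)$ form a deceptive pair with probability at most $e^{-\delta^2n/2}$.*

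*Proof of Theorem 2.1.* The algorithm treats the two values of each bit symmetrically, so we may take $x^*=\mathbf 1^n$. Let $f\in\mathcal F_n^{\mathbf 1^n}$ be as in Definition 1.3. We first study the run on $f$. Put

$$\sigma=\frac1{6\sqrt n},\qquad\rho=e^{-\sigma\mu\delta/8}\overset{(1)}{\leqslant}n^{-3K}.$$

Fix a position $i$, and let $u_t=1-p_{t,i}$ be its frequency of zeros. Given $p_t$, the count $\mu u_{t+1}$ has distribution $\mathrm{Bin}(\mu,v_t)$, where $v_t$ is the conditional probability that a winner has a zero in position $i$. The bit decides the match whenever the other positions are tied, and this gives the following bound (see Appendix A.2).

**Claim 2.3.** *For every value of $p_t$, we have $v_t\leqslant u_t\big(1-\sigma(1-u_t)\big)$.*

This inequality controls both genetic drift and convergence.

**Claim 2.4.** *For every $t\geqslant0$,*

$$\mathbb P\big(u_t>\tfrac12+\tfrac\delta8\big)\leqslant\rho\qquad\text{and}\qquad\mathbb E[u_t]\leqslant\rho+e^{-\sigma t/3}.$$

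*Proof of Claim 2.4.* Claim 2.3 gives $v_t\leqslant u_te^{-\sigma(1-u_t)}$. By concavity, $u(1-e^{-\sigma})\leqslant1-e^{-\sigma u}$ for $u\in[0,1]$. Hence

$$v_t(e^\sigma-1)\leqslant e^{\sigma u_t}\,u_t(1-e^{-\sigma})\leqslant e^{\sigma u_t}-1,$$

and therefore

$$\mathbb E\big[e^{\sigma\mu u_{t+1}}\mid p_t\big]=\big(1+v_t(e^\sigma-1)\big)^\mu\leqslant e^{\sigma\mu u_t}.$$

So $\mathbb E[e^{\sigma\mu u_t}]\leqslant e^{\sigma\mu/2}$ for all $t$, and Markov's inequality gives the first bound.

Claim 2.3 also gives $v_t\leqslant(1-\frac\sigma3)u_t+\frac\sigma3\mathbb 1(u_t>\frac23)$. Since $\frac12+\frac\delta8<\frac23$, taking expectations yields

$$\mathbb E[u_{t+1}]-\rho\leqslant\big(1-\tfrac\sigma3\big)\big(\mathbb E[u_t]-\rho\big).$$

Iterating gives the second bound. ⊡

Let $t_1=\lceil45K\sqrt n\ln n\rceil$. By Claim 2.4 and Lemma 2.2, any given generation of the run on $f$ samples a deceptive pair with probability at most

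$$n\rho+\mu e^{-\delta^2n/2}\overset{(1)}{\leqslant}n^{1-3K}+2e^{-\delta^2n/4}.$$

Also, $P_{t_1}(1)$ has a zero in position $i$ with probability $\mathbb E[u_{t_1}]$, so

$$\mathbb P\big(P_{t_1}(1)\ne\mathbf 1^n\big)\leqslant n\big(\rho+e^{-\sigma t_1/3}\big)\leqslant n^{1-3K}+n^{1-5K/2}.$$

Now run the algorithm on $f$ and on $g$ with the same random choices. The runs agree until a deceptive pair is sampled, and thus

$$\mathbb P[T(\mathcal A,g)>\mu t_1]\leqslant(t_1+1)n^{1-3K}+2t_1e^{-\delta^2n/4}+n^{1-5K/2}.$$

Because $K\geqslant1$, the right side is $o(n^{-K})$ for fixed $\delta$ and $K$. Finally, $t_1<50K\sqrt n\ln n$ for large $n$. □

## 3 A LOWER BOUND FOR SINGLE-INDIVIDUAL ALGORITHMS

A single-individual algorithm, in the sense of [1], is specified by an offspring number $\mu$, a distribution $p_{\rm init}$ on $\mathcal X_n$, a distribution $s$ on $\{0,\dots,\lfloor n/2\rfloor\}$, and a selection rule $\mathcal S$. The rule is an arbitrary map from $(\mu+1)\times(\mu+1)$ payoff matrices to distributions on $[\mu+1]$.

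> **Algorithm 2** (single individual). Draw $x_0\sim p_{\rm init}$. In generation $t=0,1,\dots$:
>
> 1. Independently for each $i\in[\mu]$, draw $r\sim s$ and obtain $y_i$ from $x_t$ by flipping a uniformly random set of $r$ bits. Put $y_{\mu+1}=x_t$.
> 2. Draw $j\sim\mathcal S(A)$, where $A$ is the matrix of payoffs among $y_1,\dots,y_{\mu+1}$. Put $x_{t+1}=y_j$.

The population is $P_t=\{x_t\}$. As in [1], a generation is charged $\tau\geqslant\lceil\mu/2\rceil$ queries.

**Theorem 3.1.** *Let $\alpha,\beta\in(0,1/2)$ and $\varepsilon=(1-2\alpha)/4$. For every $n$ and every $p_{\rm init}$ there is a game $g\in\mathcal G_n(\alpha,(1-\beta)^{-n})$ such that every instance $\mathcal A$ of Algorithm 2 with this initial distribution satisfies*

$$\mathbb P[T(\mathcal A,g)\leqslant N]\leqslant10N^2e^{-(\varepsilon\beta)^3n}\qquad\text{for all }N\geqslant1.$$

For any fixed $c\in(0,1)$, taking $N=e^{n^c}$ gives $\mathbb P[T(\mathcal A,g)\leqslant e^{n^c}]\leqslant e^{-n^c}$ once $n$ is large in terms of $\alpha$, $\beta$ and $c$. This is [1, Theorem 3.3], which was proved with $c=1/8$. Taking $N=e^{(\varepsilon\beta)^3n/3}$ gives an exponential lower bound.

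The statement in [1] does not display the dependence of $g$ on $p_{\rm init}$, but its proof also chooses $x^*$ from $p_{\rm init}$. This is unavoidable, since an algorithm started at $x^*$ has runtime zero. In both proofs, one game serves for all $\mu$, $s$ and $\mathcal S$.

Given a target $x^*$, define the *height* of a string and its positive part by

$$h(x)=(\tfrac12-\varepsilon)n-d_H(x,x^*),\qquad h^+(x)=\max\{h(x),0\}.$$

Our plateau and potential are

$$H=\{x:h(x)\geqslant0\},\qquad\Psi(x)=e^{\theta h^+(x)},\qquad\text{where }\theta=2\varepsilon^2\leqslant2\varepsilon.$$

Let $f(x,y)=\operatorname{sgn}(h(x)-h(y))$, so that $f\in\mathcal F_n^{x^*}$. The simpler game that we analyse is

$$\tilde g(x,y)=\begin{cases}0&\text{if }x,y\in H,\\ f(x,y)&\text{otherwise.}\end{cases}$$

This is not a deceptive OneMax game. In Section 3.4 we construct one that the algorithm is unlikely to distinguish from it.

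### 3.1 The initial distribution

Averaging over targets gives the following (see Appendix A.3).

**Lemma 3.2.** *For every $p_{\rm init}$, there is a target $x^*$ for which $\mathbb E[\Psi(x_0)]\leqslant2$.*

We fix such a target for the rest of the section.

### 3.2 The mutation operator

We need one moment bound for mutation and one consequence of it.

**Lemma 3.3.** *Fix $x\in\mathcal X_n$ and an integer $0\leqslant r\leqslant n/2$. Let $y$ be obtained from $x$ by flipping a uniformly random set of $r$ bits. Then the following hold.*

- **B1** $\mathbb E\big[e^{\lambda(h(y)+\varepsilon r)}\big]\leqslant e^{\lambda h^+(x)}$ *for all* $0\leqslant\lambda\leqslant2\varepsilon$.
- **B2** $\mathbb E[\Psi(y)-\Psi(x)\,;y\in H]\leqslant1$.

*Proof.* **B1:** The case $r=0$ is immediate. Otherwise, label a position $+1$ if $x$ differs from $x^*$ there, and $-1$ if not. The labels have average $-2\varepsilon-2h(x)/n$, and $h(y)-h(x)$ is a sum of $r$ labels drawn without replacement. As $r\leqslant n/2$,

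$$\mathbb E[h(y)]=\big(1-\tfrac{2r}n\big)h(x)-2\varepsilon r\leqslant h^+(x)-2\varepsilon r.$$

By Theorem 1.4 with $L=2$,

$$\mathbb E\big[e^{\lambda(h(y)+\varepsilon r)}\big]\leqslant\exp\big(\lambda h^+(x)-\lambda\varepsilon r+\lambda^2r/2\big)\leqslant e^{\lambda h^+(x)}.$$

**B2:** If $r\leqslant h(x)$, then $y$ always lies in $H$. The expectation is then $\mathbb E[e^{\theta h(y)}]-\Psi(x)$, which is at most $0$ by **B1** with $\lambda=\theta$.

Otherwise $r\geqslant h^+(x)$. We use the pointwise bound

$$\big(\Psi(y)-\Psi(x)\big)\mathbb 1(y\in H)\leqslant\Psi(x)\,e^{2\varepsilon(h(y)-h^+(x))}.$$

Indeed, the left side is positive only if $h(y)>h^+(x)$, and it is then at most $\Psi(y)=\Psi(x)e^{\theta(h(y)-h^+(x))}$. By **B1** with $\lambda=2\varepsilon$, the right side has expectation at most

$$\Psi(x)e^{-2\varepsilon^2r}=e^{\theta(h^+(x)-r)}\leqslant1.\qquad\square$$

### 3.3 The selection operator

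On $\tilde g$, selection may favour the plateau, but it cannot favour one point of the plateau over another. This lets us pass from mutation to a whole generation.

**Lemma 3.4.** *In a run of Algorithm 2 on $\tilde g$, we have $\mathbb E[\Psi(x_t)]\leqslant2+\mu t$ for all $t\geqslant0$.*

*Proof.* Condition on $x_t=x$, and fix $i\in[\mu]$. Changing $y_i$ from one point of $H$ to another leaves the payoff matrix unchanged. As the offspring are independent, there is therefore a number $c_i\in[0,1]$ such that

$$\mathbb P(j=i\text{ and }y_i=z)=c_i\,\mathbb P(y_i=z)\qquad\text{for all }z\in H.$$

Selecting the parent or a point outside $H$ cannot increase $\Psi$. Hence

$$\begin{aligned}\mathbb E[\Psi(x_{t+1})-\Psi(x)]&\leqslant\sum_{i\in[\mu]}\mathbb E[\Psi(y_i)-\Psi(x)\,;j=i\text{ and }y_i\in H]\\&=\sum_{i\in[\mu]}c_i\,\mathbb E[\Psi(y_i)-\Psi(x)\,;y_i\in H]\leqslant\mu,\end{aligned}$$

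where the last step averages **B2** over $r\sim s$. The result follows by induction from Lemma 3.2. □

### 3.4 Proof of Theorem 3.1

*Proof.* Put $d=\beta^3n$ and $w=\varepsilon d/2$, so that $\theta w=(\varepsilon\beta)^3n$. Define the game

$$g(x,y)=\begin{cases}0&\text{if }h(x),h(y)\in[0,w]\text{ and }d_H(x,y)\leqslant d,\\ f(x,y)&\text{otherwise.}\end{cases}$$

If $d_H(x,x^*)<\alpha n$, then $h(x)>\varepsilon n>w$. This verifies **A1** and shows that $h(x^*)>w$. For **A2**, the inequality $\ln(1/\beta)\leqslant1/\beta$ gives $\beta^{-d}\leqslant e^{\beta^2n}\leqslant(1-\beta^2)^{-n}$. A Hamming ball of radius $d$ therefore has size

$$\sum_{k\leqslant d}\binom nk\leqslant\beta^{-d}(1+\beta)^n\leqslant(1-\beta)^{-n}.$$

Thus $g\in\mathcal G_n^{x^*}(\alpha,(1-\beta)^{-n})$.

Consider the first $t_1=\lfloor2N/\mu\rfloor$ generations of the run on $\tilde g$. Call $x_0$ *exceptional* if $h(x_0)>w$, and call an offspring $y$ of $x_t$ *exceptional* if

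$$h(y)+\varepsilon\,d_H(x_t,y)>w.$$

By Markov's inequality and Lemma 3.2, $x_0$ is exceptional with probability at most $2e^{-\theta w}$. By Markov's inequality and **B1** with $\lambda=\theta$, a given offspring of $x_t$ is exceptional with probability at most $\mathbb E[\Psi(x_t)]e^{-\theta w}$. Lemma 3.4 and $\mu t_1\leqslant2N$ now bound the probability that any exceptional point occurs by

$$\big(2+\mu t_1(2+\mu t_1)\big)e^{-\theta w}\leqslant10N^2e^{-(\varepsilon\beta)^3n}.\tag{2}$$

Suppose that none occurs. Then every generated point has height at most $w$, and every offspring in $H$ lies within distance $w/\varepsilon=d/2$ of its parent. In each generation, any two of $y_1,\dots,y_{\mu+1}$ that lie in $H$ are thus within distance $d$, and so draw under both $g$ and $\tilde g$. On the remaining pairs, both games equal $f$. The two games therefore give the same payoff matrix in each of these generations.

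With the same random choices, the run on $g$ then visits the same points $x_0,\dots,x_{t_1}$. None of them is $x^*$, because $h(x^*)>w$. Hence $T(\mathcal A,g)\geqslant(t_1+1)\mu/2>N$ outside an event whose probability is bounded by (2). □

## 4 CONCLUDING REMARKS

Both proofs use moment inequalities that hold at every state of a simpler game. This is why they need no stopped or accelerated processes. The real game enters only at the end, through a bound on the chance of querying a pair that reveals the difference.

We have not optimised the exponent $(\varepsilon\beta)^3$, and its best possible dependence on $\alpha$ and $\beta$ remains to be determined. Nor does our argument settle the conjecture in [1] about population-based algorithms without crossover or archives. The comparison of $g$ with $\tilde g$ relies on all competitors in a generation being close to one parent, which can fail when several lineages survive.

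## A DEFERRED PROOFS

### A.1 Proof of Lemma 2.2

Call the samples $x$ and $y$, and let $\bar u=\frac1n\sum_i(1-p_i)$, so that $y$ has $\bar un$ zeros in expectation.

Suppose first that $\bar u\leqslant\alpha-\delta/2$. By **A1**, the pair can be deceptive only if $y$ has at least $\alpha n$ zeros. By Theorem 1.4, this has probability at most $e^{-\delta^2n/2}$.

Suppose instead that $\bar u>\alpha-\delta/2$. Since $\max\{p_i,1-p_i\}\leqslant p_i+\delta/4$, the AM–GM inequality shows that $y$ takes any particular value with probability at most

$$\prod_{i\in[n]}\big(p_i+\tfrac\delta4\big)\leqslant\big(1-\bar u+\tfrac\delta4\big)^n\leqslant\big(1-\alpha+\tfrac{3\delta}4\big)^n.$$

Condition on $x$ and apply **A2**. The pair is deceptive with probability at most

$$\Big(\frac{1-\alpha+3\delta/4}{1-\alpha+\delta}\Big)^n\leqslant\big(1-\tfrac\delta4\big)^n\leqslant e^{-\delta^2n/2},$$

where we used $\delta\leqslant\alpha$ and then $\delta\leqslant1/2$. □

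### A.2 Proof of Claim 2.3

Let $x,y\sim\mathrm{Bit}_n(p_t)$ be independent, and let $X$ and $Y$ count their ones outside position $i$. These counts are independent and identically distributed, with variance at most $n/4$.

Let $I$ be the set of integers at distance less than $\sqrt n$ from $\mathbb E[X]$. Then $|I|\leqslant3\sqrt n$, and Chebyshev's inequality gives $\mathbb P(X\in I)\geqslant3/4$. By Cauchy–Schwarz,

$$\mathbb P(X=Y)\geqslant\sum_{k\in I}\mathbb P(X=k)^2\geqslant\frac{(3/4)^2}{3\sqrt n}\geqslant\sigma.$$

By symmetry, $\mathbb P(Y>X)\leqslant(1-\sigma)/2$.

If $x^{(i)}=1$ and $y^{(i)}=0$, then $y$ can be selected only if $Y>X$, since otherwise $x$ is strictly nearer to $\mathbf 1^n$. The same holds with the roles exchanged. As $(X,Y)$ is independent of $(x^{(i)},y^{(i)})$,

$$v_t\leqslant u_t^2+2u_t(1-u_t)\cdot\frac{1-\sigma}2=u_t\big(1-\sigma(1-u_t)\big).\qquad\square$$

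### A.3 Proof of Lemma 3.2

Choose $x^*$ uniformly at random. For any fixed $x$, the height $h(x)$ is then distributed as $\mathrm{Bin}(n,\frac12)-(\frac12+\varepsilon)n$. By Theorem 1.4 and $\theta\leqslant8\varepsilon$,

$$\mathbb E[\Psi(x)]\leqslant1+\mathbb E\big[e^{\theta h(x)}\big]\leqslant1+e^{-\theta\varepsilon n+\theta^2n/8}\leqslant2.$$

Averaging over $x\sim p_{\rm init}$ and exchanging the two expectations shows that some $x^*$ satisfies $\mathbb E[\Psi(x_0)]\leqslant2$. □
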